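# AUTOCONJUGATE FUNCTIONS AND THE AXIOM OF CHOICE

Claude

*Autonomous unpublished manuscript*

Granted dependent choice, the existence of an autoconjugate representation for every monotone operator on a Hausdorff locally convex space is shown to be equivalent to the axiom of choice. The existence of maximal monotone extensions in these spaces is equivalent to that axiom in ZF alone. We also determine the exact strength of the representation theorem for real-valued couplings.

## 1. INTRODUCTION

Among the convex representations of a maximal monotone operator introduced by Fitzpatrick [**5**], some are equal to their own conjugate. This was proved by Svaiter [**15**] and by Penot [**13**], whose theorem covers arbitrary couplings and operators which need not be maximal. Marques Alves and Svaiter [**12**] treated symmetric conjugations and topological vector spaces. These proofs use Zorn's lemma. Explicit formulas were found by Penot and Zălinescu [**14**] under a qualification condition, and in reflexive Banach spaces by Bauschke and Wang [**1**], who thereby also obtained explicit maximal monotone extensions (see also [**6**]).

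We ask the converse question, which does not seem to have been considered: *how much of the axiom of choice can be recovered from the existence of autoconjugate representations?* The nearest precedent we know is the theorem of Bell and Fremlin [**2**] on extreme points of dual balls.

If infinite values are allowed, choice is easily encoded. Given disjoint nonempty sets, let a symmetric coupling be $+\infty$ at two distinct points of the same set and $0$ otherwise. The domain of an autoconjugate function then contains exactly one point of each set. For real-valued couplings no such direct encoding exists, since the representation theorem holds in a model of set theory with atoms in which choice fails (Example 3). Nevertheless, we prove the following.

* For real-valued couplings, the representation theorem is equivalent in ZF to a covering principle, even if it is only asserted for maximal operators (Theorem 3). It implies the axiom of choice if countable choice holds, and also if there is no inner model with a measurable cardinal (Theorem 4).
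* Granted dependent choice, its restriction to the usual pairing of Hausdorff locally convex spaces already implies the axiom of choice. The existence of maximal monotone extensions in these spaces implies it in ZF (Theorem 5).
* The existence of maximal monotone extensions in all Banach spaces implies multiple choice for well-ordered families (Theorem 6). So the choice-free extension of [**1**] has no counterpart in general Banach spaces, although autoconjugate representations exist there without choice (Example 1).

We do not decide whether the supplementary hypotheses in Theorems 4 and 5(a) can be removed, nor whether the extension property for Banach spaces implies the full axiom of choice.

## 2. COUPLINGS

We work in Zermelo–Fraenkel set theory ZF. We write AC for the axiom of choice and DC for dependent choice. A *well-ordered family* is a family indexed by an ordinal. We use two standard facts.

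**(R)** If $\{0,1\}^\kappa$ is well-orderable for every ordinal $\kappa$, then AC holds. In particular, AC holds if every linearly ordered set is well-orderable [**9**, Theorem 9.1].

**(H)** Let $\Phi$ assign to each nonempty subset $C$ of a set $S$ a nonempty subset $\Phi(C)$ of $C$. Then $S$ is the union of the well-ordered family $B_\xi:=\Phi\big(S\setminus\bigcup_{\eta<\xi}B_\eta\big)$. Indeed, this recursion must stop, by Hartogs' theorem.

DEFINITION 1: Let $Z$ be a nonempty set and let $b:Z\times Z\to\mathbb R$ be symmetric. For $f:Z\to\mathbb R\cup\{+\infty\}$ put
$$f^b(z):=\sup_{z'\in Z}\big(b(z,z')-f(z')\big).$$
The function $f$ is *admissible* if $f^b\leqslant f$, that is, if $f(z)+f(z')\geqslant b(z,z')$ for all $z,z'$. It is *autoconjugate* if $f^b=f$. A subset $B$ of $Z$ is *$b$-bounded* if $b$ is bounded above on $B\times B$.

Given nonempty sets $W,Y$ and a coupling $c:W\times Y\to\mathbb R$, we follow [**13**] in taking $Z:=W\times Y$ and $b:=c_D$, where
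$$c_D\big((w,y),(w',y')\big):=c(w,y')+c(w',y).$$
We then write $f^D$ for $f^b$. Operators are identified with their graphs, and $\iota_M$ denotes the indicator function of $M$. An operator $M\subset Z$ is *$c$-monotone* if $c_M:=c+\iota_M$ is admissible. Put $f_M:=c_M^D$ and $p_M:=c_M^{DD}$. If $M$ is $c$-monotone, then $M\cup\{z\}$ is $c$-monotone exactly when $f_M(z)\leqslant c(z)$.

An *autoconjugate representation* of $M$ is a function $q=q^D$ with $f_M\leqslant q\leqslant p_M$. For an autoconjugate $q$, these two inequalities amount to $q\leqslant c_M$.

The next lemma describes what can be done without choice. The averaging in its proof is the device used by Dress for tight spans of metric spaces (see [**4, 11**]). One step of it also occurs in the proof of [**13**, Proposition 6].

LEMMA 2. *Let $p$ be admissible, and suppose that $\{p^b<+\infty\}$ is covered by a well-ordered family of $b$-bounded sets. Then there is an autoconjugate $q$ with $p^b\leqslant q\leqslant p$.*

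PROOF: Let $(B_\xi)_{\xi<\theta}$ be the family, with its empty members removed, and let $m_\xi:=\frac12\sup b(B_\xi\times B_\xi)$. Put $p_0:=p$ and
$$p_{\xi+1}:=\min(p_\xi,s_\xi),\qquad\text{where}\quad s_\xi:=\max(p_\xi^b,m_\xi)+\iota_{B_\xi},$$
and take infima at limit ordinals. Both $s_\xi(z)+s_\xi(z')$ and $s_\xi(z)+p_\xi(z')$ are at least $b(z,z')$. Moreover, the infimum of a chain of admissible functions is admissible; it is bounded below by $z\mapsto b(z,z)/2$. So every $p_\xi$ is admissible.

Let $r_0:=p_\theta$, and suppose that $r_0^b(z)<+\infty$. Then $p_\xi^b(z)<+\infty$ for all $\xi$. Hence $z$ lies in some $B_\xi$, and $r_0(z)\leqslant s_\xi(z)<+\infty$. It follows that $r_0$ is not identically $+\infty$, and that $r_0$ and $r_0^b$ are finite on the same set $\Omega$ and equal $+\infty$ outside it.

Put $r_{n+1}:=\frac12(r_n+r_n^b)$. If $r_n$ is admissible, then $r_{n+1}\leqslant r_n$. Also $r_{n+1}$ is admissible, since
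$$r_{n+1}(z)+r_{n+1}(z')=\tfrac12\big(r_n(z)+r_n^b(z')\big)+\tfrac12\big(r_n^b(z)+r_n(z')\big)\geqslant b(z,z').$$
On $\Omega$ we have $0\leqslant r_{n+1}-r_{n+1}^b\leqslant r_{n+1}-r_n^b=\frac12(r_n-r_n^b)$. The admissible function $q:=\inf_n r_n$ satisfies $r_n^b\leqslant q^b\leqslant q\leqslant r_n$ for all $n$. Thus $q=q^b$. Finally, $q\leqslant p$ gives $q\geqslant p^b$. ∎

The following two examples show where the obstruction of Section 4 cannot lie. In both, $X$ is a locally convex space, $Z=X\times X^*$ and $c$ is the usual pairing.

EXAMPLE 1. Suppose that the topology of $X$ is given by an increasing sequence of seminorms $\nu_n$. The sets $\{(x,x^*):\nu_n(x)\leqslant j,\ |x^*|\leqslant j\nu_n\}$, for $n,j\in\mathbb N$, are $c_D$-bounded and cover $Z$. So, in ZF, every monotone operator on $X$ has an autoconjugate representation.

EXAMPLE 2. Let $X$ be arbitrary and let $M$ be maximal monotone, so that $f_M\geqslant c$. The midpoint computation of [**13**, Lemma 3] gives $c_D(z,z')\leqslant(2f_M-c)(z)+(2f_M-c)(z')$. Thus Lemma 2 applies to $p=c_M$, with the sets $\{2f_M-c\leqslant n\}$.

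## 3. REPRESENTATIONS OF $c$-MONOTONE OPERATORS

For general couplings, the hypothesis of Lemma 2 turns out to be the whole content of the representation theorem. Consider the principle:

**(P)** for every set $S$ and every symmetric $b:S\times S\to\mathbb R$, the set $S$ is the union of a well-ordered family of $b$-bounded sets.

It follows from AC, since singletons are $b$-bounded. In contrast with Example 2, maximality is now of no help.

THEOREM 3. *The following assertions are equivalent in* ZF:

(a) *the principle* (P) *holds;*

(b) *for every real-valued symmetric $b$, each admissible function majorises an autoconjugate function;*

(c) *for every real-valued coupling $c$, each $c$-monotone operator has an autoconjugate representation;*

(d) *for every real-valued coupling $c$, each maximal $c$-monotone operator has an autoconjugate representation.*

PROOF: Lemma 2 gives (a)⇒(b), and (b)⇒(c)⇒(d) are clear.

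Assume (d), and let $S\neq\emptyset$ and $b$ be given. Put $T:=\{(C,x):x\in C\subset S\}$ and $V:=T\times\mathbb N^{<\omega}$. We view $V$ as a forest whose roots are the points of $T$, and in which each node $v$ has the children $v^\frown n$, $n\in\mathbb N$. Let $U:=V\setminus T$. Define $c:V\times V\to\mathbb R$ by
$$c(v,v^\frown n):=n,\qquad c(v^\frown n,v):=-n,\qquad c(t,t):=-1\quad(t\in T),$$
$$c\big((C,x),(C,x')\big):=\tfrac12 b(x,x')\quad(x\neq x'),$$
and $c:=0$ at all other pairs. Then $c(u,v)=-c(v,u)$ whenever $u\in U$. Hence $M:=\{(u,u):u\in U\}$ is $c$-monotone, and
$$f_M(w,y)=\sup_{u\in U}\big(c(w,u)-c(y,u)\big).$$
This is $0$ if $w=y$. It is $+\infty$ if $w\neq y$, because $c(y,w^\frown n)=0$ for all but at most one $n$. So $f_M>c$ outside $M$, and $M$ is maximal $c$-monotone.

Let $q$ be an autoconjugate representation of $M$. Since $q\geqslant f_M$, the function $q$ is nonnegative and its domain lies in the diagonal. Write $h(t):=q(t,t)$ for $t\in T$.

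Let $C\subset S$ be nonempty, and suppose that $h(C,x)=+\infty$ for all $x\in C$. For $t=(C,x)$, the function $c_D((t,t),\cdot)$ then vanishes on $\operatorname{dom}q$. This gives $h(t)=q^D(t,t)\leqslant0$, a contradiction. So there is a least $n\in\mathbb N$ for which
$$\Phi(C):=\{x\in C: h(C,x)\leqslant n,\ b(x,x)\leqslant n\}$$
is nonempty. As $q$ is admissible, $b(x,x')\leqslant h(C,x)+h(C,x')\leqslant2n$ for distinct $x,x'\in\Phi(C)$. Thus $\Phi(C)$ is $b$-bounded, and (H) gives (a). ∎

THEOREM 4. *The assertions of Theorem 3 imply that $\mathbb R$ is well-orderable. They are equivalent to* AC *under either of the following hypotheses:*

(i) *the axiom of countable choice holds;*

(ii) *there is no inner model of* ZFC *with a measurable cardinal.*

PROOF: Assume (P) and let $S$ be a nonempty set. Apply (P) on $S\times\mathbb N^S$ to the function $b((x,g),(y,h)):=g(y)+h(x)$, and project the resulting sets onto $S$. We get a well-orderable collection $\mathcal B$ of subsets of $S$ such that, for each $x\in S$, every $g:S\to\mathbb N$ is bounded on some member of $\mathcal B$ containing $x$. We may add any well-orderable collection to $\mathcal B$, and then close it under finite intersections.

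Call $G\subset S$ *negligible at $x$* if it misses some member of $\mathcal B$ containing $x$. These sets form an ideal. If $(G_n)$ is a sequence of disjoint sets, take $g=n$ on $G_n$ and $g=0$ elsewhere. Then $\bigcup_{n\geqslant N}G_n$ is negligible at $x$ for some $N$. Consequently:

$(*)$ a union of a sequence of sets negligible at $x$ is negligible at $x$, and there is no infinite sequence of disjoint sets none of which is negligible at $x$.

Assume (i), and suppose that a set $A$ is not well-orderable. Take $S:=\prod_{n\geqslant1}A^n$. For $m<n$ and $s\in A^m$, let $K(n,s)$ be the set of those $a\in A$ for which some $B\in\mathcal B$ satisfies
$$\{y_n(m):y\in B,\ y_n|_m=s\}=\{a\}.$$
Since $B$ determines $a$, the set $K(n,s)$ is well-orderable, so it is not all of $A$. Hence for each $n$ there is $x_n\in A^n$ with $x_n(m)\notin K(n,x_n|_m)$ for all $m<n$. By (i) we can assemble such points into some $x\in S$.

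By construction, none of the sets
$$G_{n,m}:=\{y\in S:y_n|_m=x_n|_m,\ y_n(m)\neq x_n(m)\}\qquad(m<n)$$
is negligible at $x$. For fixed $n$ they are disjoint. So the countable Boolean algebra which they generate is infinite modulo the negligible sets.

An infinite countable Boolean algebra contains an infinite sequence of disjoint nonzero elements. Indeed, using the enumeration, one repeatedly splits an element having infinitely many elements below it, and keeps a part with the same property. Taking first representatives and making them disjoint, we contradict $(*)$. So AC holds.

Now drop (i). Let $\kappa$ be an ordinal, take $S:=\{0,1\}^\kappa$, and include in $\mathcal B$ all the sets $\{y:y(\alpha)=\varepsilon\}$. If $S$ is not well-orderable, then some singleton $\{x\}$ is not in $\mathcal B$. Thus $S\setminus\{x\}$ is not negligible at $x$. For $y\neq x$, let $\Delta(y)$ be the least $\alpha$ with $y(\alpha)\neq x(\alpha)$, and put
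$$J:=\{H\subset\kappa:\Delta^{-1}(H)\text{ is negligible at }x\}.$$
This is a proper ideal containing the singletons. By $(*)$ it is countably complete, and there is no infinite sequence of disjoint sets outside $J$.

For $\kappa=\omega$ no such ideal exists, which proves the first assertion. In general, the inner model $L[J]$ satisfies ZFC and contains $J\cap L[J]$, which has the same properties there [**10**, Chapter 13]. In that model, some set outside the ideal cannot be split into two sets outside the ideal. This set carries a countably complete nonprincipal ultrafilter. Hence $L[J]$ has a measurable cardinal [**10**, Chapter 10]. Under (ii), therefore, every $\{0,1\}^\kappa$ is well-orderable, and (R) gives AC. ∎

EXAMPLE 3. The proofs of Lemma 2 and Theorem 3 remain valid in set theory with atoms. Let us check (P) in the basic Fraenkel model [**9**, Section 4.3], where AC fails. Given $S$ and $b$ in the model, let $\Gamma$ be the group of permutations of the atoms which fix pointwise a common finite support of $S$ and $b$. The orbits of $\Gamma$ in $S$ are all fixed by $\Gamma$, so they form a well-orderable collection in the model. Each orbit $O$ is an equivariant image of an orbit of finite tuples of atoms. Thus $\Gamma$ has finitely many orbits in $O\times O$, and $b$ takes finitely many values there.

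## 4. MONOTONE OPERATORS ON LOCALLY CONVEX SPACES

From now on $X$ is a real Hausdorff locally convex space with topological dual $X^*$, and $c$ is the usual pairing. An operator is *skew* if its graph is a linear subspace on which $c$ vanishes. Such an operator is monotone.

THEOREM 5. (a) *In* ZF + DC, *the axiom of choice holds if and only if every monotone operator on a Hausdorff locally convex space has an autoconjugate representation.*

(b) *In* ZF, *the axiom of choice holds if and only if every monotone operator on a Hausdorff locally convex space has a maximal monotone extension.*

*In both assertions it is enough to consider skew operators.*

THEOREM 6. *In* ZF, *suppose that every skew operator on a Banach space has a maximal monotone extension. Then, for every well-ordered family $(A_i)_{i<\kappa}$ of nonempty sets, there is a family $(F_i)_{i<\kappa}$ of nonempty finite sets with $F_i\subset A_i$.*

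COROLLARY 7. *If* ZF *is consistent, the existence of maximal monotone extensions in all Banach spaces cannot be proved from* ZF, *the ultrafilter theorem and the Hahn–Banach theorem.*

PROOF: In the model of Halpern and Lévy [**8**], the ultrafilter theorem holds, and hence so does the Hahn–Banach theorem. There, some infinite $A\subset\mathbb R$ has no countably infinite subset. Apply the conclusion of Theorem 6 to the sets of injective $n$-tuples from $A$, and take lexicographically least elements. This would produce such a subset. ∎

We first transfer the problem to symmetric bilinear forms. Orthogonals are taken with respect to the form under consideration.

DEFINITION 8: Let $(Z,b)$ and $(E,\beta)$ be vector spaces with symmetric bilinear forms. We call $(E,\beta)$ the *reduction* of $(Z,b)$ by a subspace $L$ if $L\subset L^\perp$ and there is a linear surjection $\pi:L^\perp\to E$, with kernel $L$, such that $b(z,z')=\beta(\pi z,\pi z')$ for $z,z'\in L^\perp$.

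A reduction of $(E,\beta)$ by $L_1$ is then a reduction of $(Z,b)$ by $\pi^{-1}(L_1)$.

LEMMA 9. *Let $(E,\beta)$ be the reduction of $(X\times X^*,c_D)$ by $L$, so that $L$ is skew. Suppose that $L$ has an autoconjugate representation or a maximal monotone extension. Then there are $Q\subset E$ and $m:Q\to\mathbb R$ such that*

(A) *$\beta(v,v')\leqslant m(v)+m(v')$ for all $v,v'\in Q$;*

(B) *every $e\in Q^\perp$ with $\beta(e,e)\geqslant0$ belongs to $Q$.*

*In the second case one can take $m(v)=\frac12\beta(v,v)$.*

PROOF: Let $q$ be an autoconjugate representation of $L$. Then $q\geqslant f_L=\iota_{L^\perp}$. The identity $q=q^D$ shows that $q=\tilde q\circ\pi$ on $L^\perp$, where $\tilde q=\tilde q^{\,\beta}\geqslant0$. Take $Q:=\operatorname{dom}\tilde q$ and $m:=\tilde q|_Q$. Then (A) holds, and for $e\in Q^\perp$ we have $\tilde q(e)=\sup(-\tilde q)\leqslant0$.

Now let $M\supset L$ be maximal monotone. For $z\in M$ and $l\in L$, the number $c(z-sl)=c(z)-s\,c_D(z,l)$ is nonnegative for all real $s$. So $M\subset L^\perp$. Take $Q:=\pi(M)$ and $m(v):=\frac12\beta(v,v)$. Then (A) expresses the monotonicity of $M$, and $m\geqslant0$ since $0\in Q$. If $e$ is as in (B), then $\beta(e-v,e-v)=\beta(e,e)+\beta(v,v)\geqslant0$ for all $v\in Q$. By maximality, $M$ contains every preimage of $e$. ∎

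The second part of the next lemma uses tail operators of the kind introduced by Gossez [**7**]; see also [**3**] for the space $c_0$.

LEMMA 10. (a) *Every vector space $E$ with a nondegenerate symmetric bilinear form $\beta$ is a reduction of $X\times X^*$ for some Hausdorff locally convex space $X$.*

(b) *For every set $S$ and every bounded symmetric bilinear form $\beta$ on $E:=\ell^1(S)$, the space $(E,\beta)$ is a reduction of $X\times X^*$ for some Banach space $X$.*

PROOF: (a) Let $X$ be the space of finitely supported sequences in $E$, paired with itself by $\sum_n\beta(x_n,y_n)$. With the weak topology of this pairing, $X$ is Hausdorff and $X^*=X$. In the coordinates $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$ we have
$$c_D(z,z')=\sum_n\big(\beta(u_n,u'_n)-\beta(v_n,v'_n)\big).$$
Let $L$ be defined by $u_0=0$ and $u_{n+1}=v_n$ for all $n$. Since $\beta$ is nondegenerate, $L^\perp$ is defined by $u_{n+1}=v_n$ for all $n$. Take $\pi z:=u_0$.

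(b) For a Banach space $G$ and a sequence $x\in\ell^1(G)$, put
$$\sigma x:=\sum_nx_n,\qquad(\tau x)_n:=\tfrac12x_n+\sum_{j>n}x_j .$$
Then $\tau x\in c_0(G)$. For any bounded symmetric bilinear form $\gamma$ on $G$,
$$\sum_n\Big(\gamma\big(x_n,(\tau x')_n\big)+\gamma\big(x'_n,(\tau x)_n\big)\Big)=\gamma(\sigma x,\sigma x').\tag{1}$$
We also regard forms as operators, acting termwise on sequences. In particular, $\beta$ maps $E$ into $E':=\ell^\infty(S)$. We make two successive reductions.

First let $F:=\ell^1(E)\times c_0(E')$, with the sum norm and the form
$$\gamma\big((x,y),(x',y')\big):=\sum_n\big(\langle x_n,y'_n\rangle+\langle x'_n,y_n\rangle\big).$$
Let $N_1:=\{(x,\beta\tau x):x\in\ell^1(E)\}$, and let $L_1$ be the part of $N_1$ where $\sigma x=0$. By (1), $N_1\subset L_1^\perp$. If $(x,y)\in L_1^\perp$, then $y-\beta\tau x$ annihilates $\ker\sigma$. It is therefore a constant sequence, and it is zero because it tends to zero. So $L_1^\perp=N_1$, and $\sigma$ exhibits $(E,\beta)$ as a reduction of $(F,\gamma)$.

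Testing on sign functions and on point masses gives $\|\gamma(x,y)\|_{F^*}=\max(\|x\|,\|y\|)$. Thus $\gamma:F\to F^*$ is bounded below.

Next let $X:=c_0(F)$, so that $X^*=\ell^1(F^*)$; this identification needs no choice. Let $N:=\{(\tau y,\gamma y):y\in\ell^1(F)\}$, and let $L$ be the part of $N$ where $\sigma y=0$. Again $N\subset L^\perp$ by (1).

Let $(x,x^*)\in L^\perp$. Test it against the element of $L$ for which $y_n=f$, $y_{n+1}=-f$ and the other terms vanish. As $f\in F$ is arbitrary, we obtain
$$x_n^*+x_{n+1}^*=2\gamma(x_n-x_{n+1}).\tag{2}$$
Hence $x_n^*-(-1)^jx_{n+j}^*\in\gamma(F)$ for every $j$. These elements tend to $x_n^*$ as $j\to\infty$. Since $F$ is complete and $\gamma$ is bounded below, $x^*=\gamma y$ for some $y\in\ell^1(F)$. Applying (2) to $(x-\tau y,0)\in L^\perp$, we see that $x-\tau y$ is constant, hence zero. So $L^\perp=N$, and $(F,\gamma)$ is a reduction of $X\times X^*$. ∎

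PROOF OF THEOREM 6: We may suppose that the sets $A_i$ are disjoint. Let $S$ be their union and let $E:=\ell^1(S)$. For $v\in E$ define $Rv\in\ell^2(\kappa)$ by $(Rv)_i:=\sum_{a\in A_i}v(a)$. Put
$$\beta(v,v'):=\langle Rv,Rv'\rangle_{\ell^2(\kappa)}-\langle v,v'\rangle_{\ell^2(S)}.$$
Lemmas 9 and 10(b) provide a set $Q$ satisfying (B) and
$$\|v-v'\|_2\leqslant\|Rv-Rv'\|_2\qquad(v,v'\in Q).\tag{3}$$
For each $i$, some $v\in Q$ is nonzero at a point of $A_i$. Otherwise, for $a\in A_i$, the point mass $\delta_a$ would lie in $Q^\perp$, and so in $Q$ by (B).

The balls of $\ell^2(\kappa)$ with finitely supported rational centre and positive rational radius can be well-ordered. For such a ball $O$, of radius $r$ and meeting $R(Q)$, put
$$F(O):=\{a\in S:|v(a)|>r\text{ for all }v\in Q\text{ with }Rv\in O\}.$$
This set is finite, because the elements of $Q$ are summable. If $v\in Q$, $Rv\in O$ and $3r<|v(a)|$, then $a\in F(O)$ by (3). So for each $i$ there is a first ball $O$ for which $F(O)$ meets $A_i$. Take $F_i:=F(O)\cap A_i$. ∎

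The main step towards Theorem 5 is the following proposition. A vector may combine points taken from several of the sets among which we wish to choose, and their contributions to $\beta$ may cancel. The counting of signs in the proof limits this cancellation.

PROPOSITION 11. *Suppose that every vector space with a nondegenerate symmetric bilinear form admits $Q$ and $m$ satisfying* (A) *and* (B). *Then for every nonempty set $A$ there are a well-ordered family $(B_\xi)$ covering $A^{\mathbb N}$ and integers $(N_\xi)$ such that $x\mapsto x|_{N_\xi}$ is finite-to-one on $B_\xi$.*

PROOF: Let $T:=\{(C,x):x\in C\subset A^{\mathbb N}\}$. For $t=(C,x)$ and $t'=(C',x')$ put
$$k(t,t'):=\begin{cases}0&\text{if }C\neq C',\\ \min\{j:x(j)\neq x'(j)\}&\text{if }C=C',\ x\neq x',\\ 1/2&\text{if }t=t'.\end{cases}$$
Let $E$ be the space of finitely supported real functions on $T$, with the form
$$\beta(v,v'):=\sum_{t,t'}k(t,t')v(t)v'(t').$$
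Each finite principal submatrix of $2k$ is an integer matrix congruent to the identity modulo $2$. Its determinant is odd, so $\beta$ is nondegenerate. Take $Q$ and $m$ satisfying (A) and (B).

For $n\geqslant1$, an *$n$-cell* is a set $\{(C,x)\in T:x|_n=s\}$, with $C$ and $s\in A^n$ fixed. Distinct points $t,t'$ lie in the same $n$-cell if and only if $k(t,t')\geqslant n$. Let $Q_n$ consist of those $v\in Q$ such that

* $m(v)\leqslant n$;
* the support of $v$ has at most $n$ points, and they lie in distinct $n$-cells;
* $1/n\leqslant|v(t)|\leqslant n$ on the support of $v$.

Then $Q=\bigcup_nQ_n$. Let $T_n$ be the union of the supports of the members of $Q_n$. We claim that, with $N:=4n^7$, *each $N$-cell contains at most $2^n$ points of $T_n$.*

Suppose that $t_0,\dots,t_{2^n}$ are distinct points of $T_n$ in one $N$-cell. Take $v_i\in Q_n$ with $v_i(t_i)\neq0$. Let $\mathcal C$ be the finite set of $n$-cells which meet the support of some $v_i$. Each $v_i$ assigns a sign to at most $n$ members of $\mathcal C$. So its assignment is extended by a proportion at least $2^{-n}$ of all the maps $\mathcal C\to\{-1,1\}$. As there are $2^n+1$ indices, two of the assignments have a common extension, say those of $v_i$ and $v_j$.

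In the sum defining $\beta(v_i,v_j)$, every pair of points in the same $n$-cell therefore gives a nonnegative term. The pair $(t_i,t_j)$ gives at least $N/n^2$. There are at most $n^2$ pairs of support points lying in different $n$-cells, and each gives at least $-n^3$. Hence
$$\beta(v_i,v_j)\geqslant 4n^5-n^5>2n\geqslant m(v_i)+m(v_j).$$
This contradicts (A) and proves the claim.

Let $C\subset A^{\mathbb N}$ be nonempty. Some $v\in Q$ is nonzero at a point of the form $(C,x)$. Otherwise the point mass at such a point would lie in $Q^\perp$, and so in $Q$ by (B). Let $n(C)$ be the least $n$ for which
$$\Phi(C):=\{x\in C:(C,x)\in T_n\}$$
is nonempty. By the claim, restriction to the first $4n(C)^7$ coordinates is finite-to-one on $\Phi(C)$. The conclusion follows from (H). ∎

PROOF OF THEOREM 5: Under AC, autoconjugate representations exist by Lemma 2, and maximal monotone extensions exist by Zorn's lemma.

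Conversely, assume either of the two existence statements for skew operators. By Lemmas 9 and 10(a), the hypothesis of Proposition 11 holds. In view of (R), it suffices to derive a contradiction from a linearly ordered set $A$ which is not well-orderable.

Take $(B_\xi)$ and $(N_\xi)$ as in Proposition 11. For $j\in\mathbb N$ and $s\in A^j$, put
$$K(s):=\bigcup_{\xi:\,N_\xi\leqslant j}\{y(j):y\in B_\xi,\ y|_j=s\}.$$
This is the union of a well-ordered family of finite subsets of a linearly ordered set. So it is well-orderable, and $K(s)\neq A$.

Let $\mathcal T$ be the tree of finite sequences $s$ in $A$ such that $s(j)\notin K(s|_j)$ for every $j$ in the domain of $s$. It contains the empty sequence and has no terminal node. But it has no infinite branch. Indeed, any $x\in A^{\mathbb N}$ lies in some $B_\xi$, and then $x(j)\in K(x|_j)$ for $j=N_\xi$. This contradicts DC and proves (a).

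For (b) we replace DC by Theorem 6, adapting an argument of Jensen (see [**9**, Theorem 8.2]). Let $\Sigma$ be the set of injective transfinite sequences of nodes of $\mathcal T$ whose range is closed under initial segments. Since $\mathcal T$ can be linearly ordered, so can $\Sigma$, first by length and then lexicographically. By Theorem 6, every well-ordered family of nonempty subsets of $\Sigma$ therefore has a choice function.

The range of any $\varphi\in\Sigma$ is a well-orderable tree with no infinite branch. Hence it is well-founded, and it has the usual rank function
$$\rho_\varphi(s)=\sup\{\rho_\varphi(s')+1: s'\text{ is a child of }s\text{ in }\operatorname{ran}\varphi\}.$$
For $s\in\mathcal T$, consider the nonempty set of ordinals
$$\Lambda(s):=\{\rho_\varphi(s):\varphi\in\Sigma,\ s\in\operatorname{ran}\varphi\}.$$
Choose one $\varphi$ for each element of $\Lambda(s)$, concatenate these sequences and delete repetitions. The result belongs to $\Sigma$. Ranks do not decrease when a tree is enlarged, so $\Lambda(s)$ has a greatest element $r(s)$.

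If $s'$ is a child of $s$, any $\varphi$ which attains $r(s')$ also has $s$ in its range, so $r(s)>r(s')$. A node at which $r$ is least is therefore terminal in $\mathcal T$. This contradiction proves (b). ∎
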